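# Safety Verification of Data-Aware Processes under Expressive Ontologies: A Dichotomy for SROIQ with Explicit Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Simple artifact systems* (SASs) are data-aware processes that query a model of a description logic (DL) ontology and keep the answers in finitely many variables. Their safety over all models of a fixed ontology is known to be decidable in PSpace for a slight extension of RDFS. We extend this bound to every $\mathcal{SROIQ}$ ontology without at-most restrictions, and then study counting. Call an ontology *explicit* if at-most restrictions occur only in axioms $C\sqsubseteq{\le}n\,S.D$ where $C$ and $D$ use no universal or number restrictions. For every explicit $\mathcal{SROIQ}$ ontology, safety of SASs (which may also use symbols outside the ontology) is either in PSpace or undecidable, and one satisfiability test tells which. The upper bound extends to linear-time properties. Without explicitness there is no such dichotomy: every recursively enumerable Turing degree occurs.

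## 1 Introduction

A data-aware process takes decisions by querying background data, and should be correct whatever those data are. This parameterised form of verification has been studied extensively for artifact systems over read-only databases [2,3,7]. Calvanese, Gianola, Mazzullo and Montali [4,5] replaced the database by an ontology, and asked that the process be safe in all of its models. They proved that, for a fixed ontology in the DL $\mathit{RDFS}_+$, safety of *simple artifact systems* (SASs) is decidable in PSpace. They left other DLs, starting with *DL-Lite*, and properties beyond safety to future work.

$\mathit{RDFS}_+$ has no disjunction, existential requirements, transitivity or counting. Its ontologies are universal theories with a model completion, and the proof in [4] rests on this fact. Later work on linear-time verification and monitoring over finite traces [9,10] likewise assumes either such a theory or quantifier elimination. We know of no extension of the result of [4] to an expressive DL.

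In this paper, we consider $\mathcal{SROIQ}$ [12], the DL underlying OWL 2. We call an ontology *explicit* if its at-most restrictions occur only in axioms $C\sqsubseteq{\le}n\,S.D$ with existential concepts $C$ and $D$. Ontologies without at-most restrictions are explicit, and so are all $\mathcal{SROIQ}$ ontologies in the usual normal form. An explicit ontology is *bounded* if no model has an infinite simple path of edges counted by such axioms. As in [4], the ontology is fixed and models may be infinite. We prove the following.

1. For every bounded explicit ontology, safety and LTL verification are in PSpace. This covers all of $\mathcal{SROI}$, and hence $\mathit{RDFS}_+$, $\textit{DL-Lite}_{\mathcal R}$ and $\mathcal{ALCHOI}$.
2. For every other explicit ontology, safety is undecidable, provided that systems may use symbols outside the ontology. Boundedness is decided by one satisfiability test.
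3. For non-explicit ontologies, safety problems realise every recursively enumerable (r.e.) Turing degree, and no algorithm recognises the decidable cases.

For the upper bound, we follow the method of Bojańczyk, Segoufin and Toruńczyk [2], who obtain PSpace procedures from amalgamation in an enriched signature. Our task is to supply amalgamation when role chains, nominals, inverses and counting occur together. We use the known propagation of universal restrictions along automata [13,14]. Boundedness plays the part of acyclic keys in [3] and of locally finite algebraic closure in [6].

Successor relations and functional dependencies are known to cause undecidability [2,7]. Our lower bound must hold for *every* unbounded ontology, including those in which no role is functional and the stated number bounds are never attained. We show that the sequences of out-degrees along counted paths form a regular language, and that its maximal words let a system certify that it has seen all successors of an element. Colouring and exchanging edges, as done in that proof, are familiar from two-variable logic with counting [15,18]. The third result combines the hiding of concept names and the verification of grids from [11,16] with Tseitin's parity constraints [19] and the pebble argument for them (cf. [1]).

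Full proofs are given in the appendix.

## 2 Preliminaries

### 2.1 First-Order Logic Preliminaries

We use first-order logic (FO) with equality, unary predicates (*concept names*), binary predicates (*role names*) and constants (*individual names*). Distinct names may denote the same element. Substructures are induced, and contain the elements denoted by the constants. Two distinct elements are *adjacent* if some binary atom relates them in either direction. A formula is *existential* if it has the form $\exists\bar y\,\psi$ with $\psi$ quantifier-free.

### 2.2 Description Logics Preliminaries

A *role* is a role name or its inverse. $\mathcal{SROIQ}$ *concepts* are built from $\top$, concept names and nominals $\{a\}$ by Boolean operators and the constructors $\exists R.C$, $\forall R.C$, ${\ge}n\,S.C$, ${\le}n\,S.C$ and $\exists S.\mathsf{Self}$. An *ontology* is a finite set of concept inclusions, possibly negated assertions, role inclusions $R_1\cdots R_k\sqsubseteq R$ with $k\ge1$, reflexivity axioms, and role disjointness axioms $\mathsf{Dis}(S,S')$. The roles $S,S'$ must be *simple*, and the role inclusions must satisfy the regularity condition of [12]. The universal role counts as non-simple. We omit it, since it can be replaced by a fresh symmetric and transitive role $U$ with $\top\sqsubseteq\exists U.\{o\}$.

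For a word $w=R_1\cdots R_k$, put $w^-=R_k^-\cdots R_1^-$. Read each role inclusion $w\sqsubseteq R$ as two grammar rules $R\to w$ and $R^-\to w^-$, and let $L(R)$ be the set of words derivable from $R$, including $R$ itself. We use three known facts [12–14]:

- every $L(R)$ is a regular language;
- if $S$ is simple, all words of $L(S)$ have length one;
- ontology satisfiability is decidable.

A concept is *existential* if it is built from $\top$ and possibly negated concept names and nominals by $\sqcap$, $\sqcup$ and $\exists R$. A *counting axiom* has the form
$$C\sqsubseteq{\le}n\,S.D,\qquad n\ge1,\quad C,D\text{ existential}.$$
An ontology $\mathcal O$ is **explicit** if no at-most restriction occurs outside its counting axioms. To check this, write the other inclusions as $\top\sqsubseteq E$ and put all concepts in negation normal form, reading ${\le}0\,S.E$ as $\forall S.\neg E$.

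In a model of $\mathcal O$, write $d\leadsto e$ if $C(d)$, $S(d,e)$ and $D(e)$ hold for some counting axiom. This relation is defined by an existential formula. The *degree* $\deg(d)$ is the number of $e$ with $d\leadsto e$. It is at most the sum of the numbers in the counting axioms. A *counting path* is a sequence $a_1\leadsto a_2\leadsto\cdots$ of pairwise distinct elements. We call $\mathcal O$ **bounded** if none of its models has an infinite counting path.

**Example 1.** The following explicit ontology describes a reviewing domain.
$$\begin{array}{ll}
\mathsf{Paper}\sqsubseteq\exists\mathsf{author}.\mathsf{Person} & \mathsf{Paper}\sqsubseteq\neg\mathsf{Person}\\
\mathsf{Person}\sqsubseteq\mathsf{External}\sqcup\exists\mathsf{memberOf}.\mathsf{Unit}\quad & \mathsf{memberOf}\;\mathsf{partOf}\sqsubseteq\mathsf{memberOf}\\
\mathsf{Paper}\sqsubseteq{\le}3\,\mathsf{reviewer}.\mathsf{Person} & \mathsf{spouse}^-\sqsubseteq\mathsf{spouse}\\
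\mathsf{Person}\sqsubseteq{\le}1\,\mathsf{spouse}.\mathsf{Person} & \neg\mathsf{Person}(\mathsf u)
\end{array}$$
The axiom on spouses is cyclic, but symmetry limits counting paths to three elements, so the ontology is bounded. Adding $\mathsf{Person}\sqsubseteq{\le}2\,\mathsf{advisor}.\mathsf{Person}$ makes it unbounded. ◁

## 3 Basic Model-Theoretic Properties

This section provides one property for each side of the dichotomy, and a test that separates the sides. A substructure is *closed* if it contains all $\leadsto$-successors of its elements. We write $\mathrm{cl}(\bar d)$ for the least closed substructure containing $\bar d$.

**Theorem 2.** *For every explicit ontology $\mathcal O$ there is a finite $\forall\exists$-theory $T(\mathcal O)$ in a larger signature, whose models have exactly the models of $\mathcal O$ as reducts, with the following properties. They also hold in the presence of further concept and role names.*

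*(i) If two models of $T(\mathcal O)$ intersect in a common closed substructure, then both are closed substructures of a model of $T(\mathcal O)$ on the union of their domains.*

*(ii) If $\mathcal O$ is bounded, there is a number $b$ with $|\mathrm{cl}(d)|\le b$ for all elements $d$ of all models of $T(\mathcal O)$. Moreover, one can decide in polynomial time whether a finite structure is a closed substructure of some model of $T(\mathcal O)$.*

*Proof (Sketch).* We add finitely many predicates that record which kinds of paths connect two elements. The amalgam is the union of the two models, closed under composition of these predicates. For (ii), it suffices to check the universal axioms and to look up each $\mathrm{cl}(d)$ in a finite table. ∎

Let $W(\mathcal O)$ be the set of words $\deg(a_1)\cdots\deg(a_n)$, where $a_1,\dots,a_n$ with $n\ge1$ is a counting path in a model of $\mathcal O$.

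**Theorem 3.** *For every explicit ontology $\mathcal O$, the language $W(\mathcal O)$ is regular.*

*Proof (Sketch).* We label the edges of a path so that equally labelled edges can exchange their targets. Each element then behaves like a domino, and any matching sequence of available dominoes is a path in another model. Availability is a downward closed condition on multiplicities, so it is regular by Dickson's lemma. ∎

**Proposition 4.** *From an explicit ontology $\mathcal O$ one can compute in polynomial time a $\mathcal{SROIQ}$ ontology that is unsatisfiable iff $\mathcal O$ is bounded.*

*Proof.* Let the counting axioms be $C_i\sqsubseteq{\le}n_i\,S_i.D_i$. With fresh names $N,N_i,Z,o$, add
$$N_i\sqsubseteq S_i,\qquad N_i\sqsubseteq N,\qquad \top\sqsubseteq{\le}1\,N^-.\top,$$
$$Z\sqsubseteq\textstyle\bigsqcup_i\bigl(C_i\sqcap\exists N_i.(D_i\sqcap Z)\bigr),\qquad (Z\sqcap\forall N^-.\bot)(o).$$
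A model has an infinite walk from $o$ along edges that belong to both $N$ and $\leadsto$. No element repeats, because $N$-predecessors are unique and $o$ has none. Conversely, an infinite counting path yields an interpretation of the fresh names. ∎

## 4 Ontology-Based Data-Aware Processes

### 4.1 DL-Based Simple Artifact Systems

Following [4], an *SAS over $\mathcal O$* consists of *artifact variables* $\bar x=(x_1,\dots,x_n)$, an *initial formula* $\iota=\bigwedge_i x_i=a_i$ with individual names $a_i$, and finitely many *transitions*
$$\tau_j(\bar x,\bar x')=\exists\bar y\,\Bigl(\gamma^j(\bar x,\bar y)\wedge\bigwedge_i x_i'=F^j_i(\bar x,\bar y)\Bigr).$$
The *guard* $\gamma^j$ is a conjunction of literals, possibly including equalities and inequalities. Each $F^j_i$ is defined by cases: $x_i'=F^j_i$ abbreviates $\bigvee_l(\kappa_l\wedge x_i'=t_l)$, where the $t_l$ are terms and the literals $\kappa_l$ are exclusive and exhaustive in models of $\mathcal O$. Unlike [4], we let systems use names that do not occur in $\mathcal O$. These describe data that the ontology leaves unconstrained.

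A *run* in a model of $\mathcal O$ is a sequence of tuples that starts in $\iota$ and follows transitions. A *state formula* is a quantifier-free formula $\nu(\bar x)$. The system is *safe* w.r.t. $\nu$ if no run in any model reaches $\nu$, that is, if no formula
$$\iota(\bar x^0)\wedge\tau_{j_0}(\bar x^0,\bar x^1)\wedge\dots\wedge\tau_{j_{\ell-1}}(\bar x^{\ell-1},\bar x^\ell)\wedge\nu(\bar x^\ell)\tag{$\star$}$$
is satisfiable w.r.t. $\mathcal O$. The problem $\mathrm{Safe}(\mathcal O)$ asks this for a given system and $\nu$. The problem $\mathrm{LTL}(\mathcal O)$ asks whether a given LTL formula, with state formulas as atoms, holds on all infinite runs of a given system in all models of $\mathcal O$.

**Example 5.** Over the ontology of Example 1, take variables $x_a,x_r,x_u$, all initialised to $\mathsf u$. The first transition below selects an author and a reviewer who is outside one of the author's units. The second selects a unit. Variables that are not updated keep their values.
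$$\begin{aligned}
&\exists p,a,r,y\,(\mathsf{author}(p,a)\wedge\mathsf{reviewer}(p,r)\wedge\mathsf{memberOf}(a,y)\wedge\neg\mathsf{memberOf}(r,y)\wedge x_a'=a\wedge x_r'=r)\\
&\exists y\,(\mathsf{Unit}(y)\wedge x_u'=y)
\end{aligned}$$
The system is unsafe w.r.t. $\mathsf{Person}(x_a)\wedge\mathsf{memberOf}(x_a,x_u)\wedge\mathsf{memberOf}(x_r,x_u)$, since the two people may belong to different departments of one faculty. ◁

### 4.2 A Dichotomy for Explicit Ontologies

We can now state the main result.

**Theorem 6.** *Let $\mathcal O$ be an explicit $\mathcal{SROIQ}$ ontology.*

*(i) If $\mathcal O$ is bounded, then $\mathrm{Safe}(\mathcal O)$ and $\mathrm{LTL}(\mathcal O)$ are in PSpace. If $\mathcal O$ also has a model with at least two elements, then $\mathrm{Safe}(\mathcal O)$ is PSpace-complete.*

*(ii) If $\mathcal O$ is not bounded, then $\mathrm{Safe}(\mathcal O)$ is $\Pi^0_1$-complete, already for systems with four artifact variables (which may use names outside $\mathcal O$).*

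*Proof (Sketch).* For (i), we represent a state $\bar d$ by the isomorphism type of $(\mathrm{cl}(\bar d),\bar d)$, which has polynomial size. By Theorem 2, steps between such types can be checked, and every sequence of steps is realised in a single model.

For (ii), the system guesses a path whose edges are marked by a fresh role. At each element it exhibits some $\leadsto$-successors, exactly one of them marked. It checks that the numbers of exhibited successors form a letterwise maximal word of $W(\mathcal O)$, which is possible by Theorem 3. Maximality excludes further successors. The path can therefore be traversed again deterministically, and its positions serve as counter values. ∎

An ontology without counting axioms is trivially bounded. The PSpace theorem of [4] is thus a special case of the following.

**Corollary 7.** *For every $\mathcal{SROIQ}$ ontology without at-most restrictions (in negation normal form), and in particular for every $\mathcal{SROI}$ ontology, safety and LTL verification are in PSpace.*

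### 4.3 Beyond Explicit Ontologies

Naming subconcepts turns any $\mathcal{SROIQ}$ ontology into an explicit conservative extension. If that extension is bounded, the upper bound applies to the original ontology. Undecidability need not transfer back, because the new names let a guard test where an at-most restriction applies. In fact, the dichotomy fails without explicitness.

**Theorem 8.** *From a Turing machine for an r.e. set $\Lambda$ of positive integers, one can compute an ontology $\mathcal O_\Lambda$, in $\mathcal{ALCI}$ extended with axioms $C\sqsubseteq{\le}1\,R.\top$ for $\mathcal{ALC}$ concepts $C$, such that:*

*(i) $\Lambda$, written in unary, reduces in polynomial time to the complement of $\mathrm{Safe}(\mathcal O_\Lambda)$;*

*(ii) $\mathrm{Safe}(\mathcal O_\Lambda)$ is decidable with an oracle for $\Lambda$.*

*Proof (Sketch).* Each connected part of a model chooses one of three hidden modes, and only the first imposes functionality. A functional part can switch to the second mode unless it is the complete diagram of a halting computation, say on input $n$. Excluding the third mode for that diagram takes about $n$ variables. Each system therefore depends on only finitely many computations. ∎

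Hence some of these problems are decidable but not elementary. By the Friedberg–Muchnik theorem, some are undecidable but not $\Pi^0_1$-complete. By Rice's theorem, it is undecidable whether a given ontology has a decidable safety problem.

## 5 Conclusions

For explicit $\mathcal{SROIQ}$ ontologies, infinite counting paths are the only obstacle to verifying SASs in PSpace, and their presence is decidable. Theorem 8 shows that no such classification exists for all of $\mathcal{SROIQ}$.

Three questions remain open. Our undecidability proof uses finitely many predicates outside the ontology, and we do not know whether they can always be avoided. We have not treated verification over finite models only. Finally, our upper bound is for a fixed ontology, and we have not determined the combined complexity.

## A Appendix

### Proofs for Section 3

**The theory $T=T(\mathcal O)$.** In each counting axiom, replace $C$ and $D$ by fresh names defined to be equivalent to them. As $C$ and $D$ are existential, this creates no at-most restriction. Express assertions by nominals; for instance, $\neg R(a,b)$ becomes $\{a\}\sqsubseteq\forall R.\neg\{b\}$. Then name the subconcepts of the negation normal forms, using one-directional inclusions as in [14].

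The result has exactly the models of $\mathcal O$ as reducts, with the same relation $\leadsto$. It consists of the role inclusions, axioms $A\sqsubseteq\forall R.B$, and axioms of the following forms, where $A,B$ are concept names.

- **(T1)** $\forall x\,\chi(x)$, where $\chi$ is a clause over atoms $A(x)$, $x=a$ and $R(x,x)$, and $R(x,x)$ is negated only for simple $R$.
- **(T2)** $\mathsf{Dis}(S,S')$, with $S,S'$ simple.
- **(T3)** $A\sqsubseteq{\le}n\,S.B$, with $S$ simple.
- **(T4)** $A\sqsubseteq{\ge}n\,R.B$, which includes $A\sqsubseteq\exists R.B$.

From now on, $\leadsto$ is defined in any structure by the axioms (T3).

For non-empty words $u,w$ over the roles of $\mathcal O$, put $u\preceq w$ if $swt\in L(R)$ implies $sut\in L(R)$ for all roles $R$ and all words $s,t$. This preorder is compatible with concatenation and with $w\mapsto w^-$. It has finitely many equivalence classes, because the languages $L(R)$ are regular. Also, $u\preceq R$ iff $u\in L(R)$.

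Introduce binary predicates $P_w$, and unary predicates $X_{w,B}$ for the concept names $B$ used so far. Both depend only on the class of $w$. Drop the role inclusions, replace each $A\sqsubseteq\forall R.B$ by the (T1) axiom $A\sqsubseteq X_{R,B}$, and add the universal closures of:

- **(T5)** $R(x,y)\leftrightarrow P_R(x,y)$; $\;P_w(x,y)\leftrightarrow P_{w^-}(y,x)$; and $P_u(x,y)\to P_w(x,y)$ for $u\preceq w$.
- **(T6)** $X_{w,B}(x)\wedge P_w(x,y)\to B(y)$; and $X_{w,B}(x)\wedge P_u(x,y)\to X_{v,B}(y)$ for $uv\preceq w$.
- **(T7)** $P_u(x,y)\wedge P_v(y,z)\to P_{uv}(x,z)$.

This is $T$. It implies the removed axioms. Conversely, a model of the normalised ontology expands to a model of $T$: let $P_w$ connect the endpoints of the role paths with a label $u\preceq w$, and interpret $X_{w,B}$ as $\forall P_w.B$.

All axioms except (T4) are universal. The axioms (T2), (T5) and (T6) have two variables and hold trivially for distinct non-adjacent elements. We call them *edge axioms*.

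For a structure $\mathcal J$, define $\widehat{\mathcal J}$ as follows. The atom $P_w(d,e)$ holds iff there is a *chain* $d=d_0,\dots,d_k=e$ with $k\ge1$, atoms $P_{u_i}(d_{i-1},d_i)$ in $\mathcal J$, and $u_1\cdots u_k\preceq w$. Each role name $R$ of $\mathcal O$ is interpreted as the new $P_R$. Everything else is unchanged.

**Lemma 9.** *If $\mathcal J$ satisfies (T1), (T3) and the edge axioms, then $\widehat{\mathcal J}$ satisfies all universal axioms of $T$ and has the same relation $\leadsto$. If $\mathcal J$ also satisfies (T4), then $\widehat{\mathcal J}\models T$.*

*Proof.* No atom is lost, and unary predicates are unchanged. If $S$ is simple and $u_1\cdots u_k\preceq S$, then $k=1$. So simple roles are unchanged, by (T5) in $\mathcal J$. This settles (T1)–(T4) and $\leadsto$. Axioms (T5) and (T7) follow by reversing and concatenating chains.

For (T6), let $X_{w,B}(d_0)$ hold, and take a chain as above. If $u_1\cdots u_kv\preceq w$, then (T6) in $\mathcal J$ gives $X_{u_{i+1}\cdots u_kv,B}(d_i)$ for $i=1,\dots,k$, and so $X_{v,B}(d_k)$. If $u_1\cdots u_k\preceq w$ and $k\ge2$, the same argument gives $X_{u_k,B}(d_{k-1})$, and so $B(d_k)$. If $u_1\preceq w$ and $k=1$, then $P_w(d_0,d_1)$ already holds in $\mathcal J$, and again $B(d_k)$. ∎

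**Proof of Theorem 2.** *(i)* We first suppose only that $\mathcal F$ and $\mathcal G$ satisfy the universal axioms and intersect in a common closed substructure $\mathcal C$. Let $\mathcal J$ be their union. It satisfies (T1) and the edge axioms, since any two elements either lie on one side or are non-adjacent.

Let $d\in\mathcal F$ and $d\leadsto e$ in $\mathcal J$. If this edge comes from $\mathcal G$, then $d\in\mathcal C$, and so $e\in\mathcal C$. Thus all $\leadsto$-edges leaving elements of $\mathcal F$ belong to $\mathcal F$, and likewise for $\mathcal G$. Hence (T3) holds. By Lemma 9, $\widehat{\mathcal J}$ satisfies the universal axioms, and both domains are closed under $\leadsto$ in it.

It remains to show that no atom is added within a side. Let $P_w(d,e)$ hold in $\widehat{\mathcal J}$ with $d,e\in\mathcal F$, and take a shortest chain for it. No two consecutive steps hold on the same side, as (T7) would merge them. So all inner elements of the chain lie in $\mathcal C$. Then all its elements lie in $\mathcal F$, and all its steps hold in $\mathcal F$. The chain therefore has one step, and $P_w(d,e)$ holds in $\mathcal F$ by (T5). The same argument applies to $\mathcal G$.

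Thus $\mathcal F$ and $\mathcal G$ are closed substructures of $\widehat{\mathcal J}$. If both satisfy (T4), so does $\widehat{\mathcal J}$.

*(ii)* By compactness, the lengths of counting paths have a common bound over all models. Degrees are bounded and $T$ has finitely many constants, so $b$ exists. Let $\mathfrak B$ be the finite set of isomorphism types, in the signature of $T$, of the structures $\mathrm{cl}(d)$ in models of $T$. We claim that a finite $\mathcal F$ is a closed substructure of a model of $T$ iff

- $\mathcal F$ satisfies the universal axioms, and
- for each $d\in\mathcal F$, the reduct of $\mathrm{cl}_{\mathcal F}(d)$ has its type in $\mathfrak B$.

For fixed $\mathcal O$, these conditions can be checked in polynomial time, and they are clearly necessary.

Conversely, for each $d\in\mathcal F$ choose a model $\mathcal I_d$ of $T$ with $\mathrm{cl}_{\mathcal F}(d)$ as a closed substructure. Predicates outside $T$ are copied from $\mathrm{cl}_{\mathcal F}(d)$, and all other elements of $\mathcal I_d$ are fresh. Starting with $\mathcal F$, attach these models one at a time by the construction in (i). This is possible because being a closed substructure is transitive. The result satisfies the universal axioms and has $\mathcal F$ as a closed substructure. It is covered by its substructures $\mathcal I_d$, so it satisfies (T4). ∎

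**Proof of Theorem 3.** Let $T^-$ consist of (T1)–(T6). By Lemma 9, $W(\mathcal O)$ is also the set of degree words of counting paths in models of $T^-$. Let $m$ be the sum of the numbers in (T3) and (T4).

*Step 1: sparse models.* In a model of $T^-$, choose $n$ witnesses for each element and each axiom $A\sqsubseteq{\ge}n\,R.B$ that applies to it. Say that $d$ *needs* $e$ if $d\leadsto e$ or $e$ is a chosen witness for $d$. Each element needs at most $m$ elements. Delete all atoms between two distinct elements whenever neither needs the other. This preserves $T^-$ and $\leadsto$. We call the resulting models *sparse*.

*Step 2: labels.* Let $a_1,\dots,a_n$ be a counting path in a sparse model $\mathcal J$. Distinct indices $i,j\in\{1,\dots,n-1\}$ *conflict* if $a_i$ is adjacent to $a_{j+1}$, or $a_j$ is adjacent to $a_{i+1}$.

For any set $Y$ of indices, at most $m|Y|$ pairs $(i,j)\in Y^2$ have $a_i$ needing $a_{j+1}$, and at most $m|Y|$ have $a_{j+1}$ needing $a_i$. So $Y$ spans at most $2m|Y|$ conflicts. Every non-empty subgraph of the conflict graph thus has a vertex with at most $4m$ neighbours, and the graph has a proper colouring with $4m+1$ colours.

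The *type* of a pair is the set of all atoms it satisfies, including atoms about just one of its elements. Define the *label*
$$\lambda_i=(\text{type of }(a_i,a_{i+1}),\ \ i\bmod 3,\ \ \text{colour of }i),$$
and let $\lambda_0={\triangleright}$ and $\lambda_n={\triangleleft}$ be two special labels. The *domino* of $a_i$ is $(\lambda_{i-1},\deg(a_i),\lambda_i)$. All dominoes belong to a finite set $\Gamma$ that depends only on $T$.

*Step 3: exchanging edges.* Let $p$ be a label-preserving permutation of $\{1,\dots,n-1\}$. Form $\mathcal J_p$ by deleting all atoms between $a_i$ and $a_{i+1}$ for every $i$, and then giving each pair $(a_i,a_{p(i)+1})$ the type recorded in $\lambda_i$. This is well defined and overwrites no remaining atom:

- The elements $a_{i+1}$ and $a_{p(i)+1}$ satisfy the same one-variable atoms, since $\lambda_{p(i)}=\lambda_i$.
- We have $p(i)\equiv i\pmod 3$, so $p(i)+1\ne i$.
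- The new unordered pairs are distinct. Otherwise $i=p(j)+1$ and $j=p(i)+1$ for some $i,j$, which is impossible modulo 3.
- Each new pair is non-adjacent after the deletion. This is clear if $p(i)=i$. Otherwise $i$ and $p(i)$ have the same colour, and so do not conflict.

Every adjacent pair of $\mathcal J_p$ has a type that occurs in $\mathcal J$, so the edge axioms hold. One-variable atoms are unchanged. Every element has as many adjacent elements of each pair type as before. Hence $\mathcal J_p\models T^-$, all degrees are unchanged, and $a_i\leadsto a_{p(i)+1}$.

*Step 4: the language.* Let $D\subseteq\mathbb N^\Gamma$ be the downward closure of the vectors of domino multiplicities of all paths labelled as in Step 2. Let $V\subseteq\Gamma^+$ contain the words whose vector lies in $D$ and in which the right label of each domino equals the left label of the next. By Dickson's lemma, the complement of $D$ has finitely many minimal elements. Membership in $D$ thus depends only on multiplicities up to a fixed threshold, so $V$ is regular.

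We show that $W(\mathcal O)$ is the projection of $V$ to degrees. By Steps 1 and 2, it is contained in that projection. Conversely, a word of $V$ lists the dominoes of distinct elements $a_{i_1},\dots,a_{i_k}$ of some labelled path, with $\lambda_{i_t}=\lambda_{i_{t+1}-1}$ for $t<k$. These labels are not special, since $\triangleright$ is never a right label and $\triangleleft$ is never a left label. The partial injection $i_t\mapsto i_{t+1}-1$ therefore extends to a label-preserving permutation $p$. In $\mathcal J_p$, the sequence $a_{i_1},\dots,a_{i_k}$ is a counting path with the required degrees. ∎

### Proofs for Section 4

Satisfiability of a single formula $(\star)$ is decidable: replace its variables by fresh names, and test each disjunct of its disjunctive normal form as a set of assertions. Hence $\mathrm{Safe}(\mathcal O)$ is always in $\Pi^0_1$.

**Proof of Theorem 6(i).** Treat individual names of the input that do not occur in $T$ as further artifact variables that never change, and let $n$ count all artifact variables. Then $\iota$ is quantifier-free, and each transition is $\exists\bar y\,\psi_j$ with $\psi_j$ quantifier-free and of polynomial size. Structures interpret the symbols of $T$ and the predicates of the input.

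Call a finite structure *admissible* if it is a closed substructure of a model of $T$. The *view* of a tuple $\bar d$ is the isomorphism type of $(\mathrm{cl}(\bar d),\bar d)$. It determines the truth of state formulas, and does not change when passing to a closed substructure containing $\bar d$.

Define a graph whose nodes are the views of $n$-tuples in admissible structures. Draw an edge from the view of $\bar d$ to that of $\bar d'$ whenever an admissible structure $\mathcal F=\mathrm{cl}(\bar d,\bar e,\bar d')$ satisfies some $\psi_j(\bar d,\bar e,\bar d')$.

*Claim. The sequences of views along finite or infinite runs in models of $T$ are exactly the paths of this graph that start in a node satisfying $\iota$.*

A run gives such a path by taking closures. Conversely, suppose that a prefix of a path is realised by a run in $\mathcal I\models T$ ending in $\bar d$. The next edge is witnessed inside a model $\mathcal I'$. Rename $\mathcal I'$ so that the source tuple of this edge is $\bar d$ and the two models intersect exactly in $\mathrm{cl}(\bar d)$. Their amalgam from Theorem 2(i) contains the old run and the new step, and preserves all views. For an infinite path, this produces an increasing chain of models, each closed in the next. Its union is a model of the $\forall\exists$-theory $T$ and contains the whole run. This proves the claim.

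By Theorem 2(ii), a node has at most $bn$ elements, and a witness for an edge has at most $b(2n+|\bar y|)$. Predicates have arity at most two. So nodes, witnesses and the required isomorphisms can be guessed and checked in polynomial space. Unsafety is reachability of a node satisfying $\nu$. Violation of an LTL formula is the existence of an accepting lasso in the product with a Büchi automaton for its negation, which can be explored in polynomial space [20]. Both upper bounds follow from Savitch's theorem.

For hardness, take fresh names $0,1$ and put $0\ne1$ into every guard and into $\nu$. Variables with values $0$ and $1$ then encode the configurations of a linear bounded automaton, with polynomially many transitions. ∎

**Proof of Theorem 6(ii).** Let $W_{\max}$ be the set of words of $W(\mathcal O)$ that are maximal in the letterwise order among the words of $W(\mathcal O)$ of the same length. An automaton can guess a strictly larger word, so $W_{\max}$ is regular by Theorem 3. As $\mathcal O$ is unbounded, $W_{\max}$ has words of every positive length. Fix a finite automaton for it.

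Take a fresh role name $N$, and a fresh concept name $Z_\delta$ for each transition $\delta$ of the automaton. Let $k_\delta$ be the letter read by $\delta$. The following conditions are expressible by existential formulas.

- $\mathit{cert}_\delta(x)$: among the new concept names, $x$ satisfies exactly $Z_\delta$, and $x$ has at least $k_\delta$ distinct $\leadsto$-successors.
- $\mathit{first}(x)$: $\mathit{cert}_\delta(x)$ holds for some $\delta$ that leaves an initial state.
- $\mathit{last}(x)$: $\mathit{cert}_\delta(x)$ holds for some $\delta$ that enters a final state.
- $\mathit{next}(x,y)$: for some consecutive transitions $\delta,\delta'$ with $k_\delta\ge1$, we have $\mathit{cert}_\delta(x)$ and $\mathit{cert}_{\delta'}(y)$, and $x$ has distinct $\leadsto$-successors $y=y_1,\dots,y_{k_\delta}$ with $N(x,y_1)$ and $\neg N(x,y_i)$ for all $i>1$.

*Claim. In a model of $\mathcal O$, suppose that $\mathit{first}(s)$ and $\mathit{last}(t)$ hold, and that $s=a_1,\dots,a_n=t$ is a shortest $\mathit{next}$-path from $s$ to $t$. Then $a_{i+1}$ is the only $\mathit{next}$-successor of $a_i$, for every $i<n$.*

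The $a_i$ are distinct, so they form a counting path. Each determines a unique transition $\delta_i$, and these transitions form an accepting run. Thus $k_{\delta_1}\cdots k_{\delta_n}\in W_{\max}$. The degree word of the path lies in $W(\mathcal O)$ and is letterwise at least as large. Hence $\deg(a_i)=k_{\delta_i}$ for all $i$. The successors exhibited in $\mathit{next}(a_i,a_{i+1})$ are therefore all the $\leadsto$-successors of $a_i$. Only $a_{i+1}$ among them is an $N$-successor, which proves the claim.

We reduce from the halting problem for two-counter machines started with empty counters, which is $\Sigma^0_1$-complete [17]. Use variables $pc,c_1,c_2,z$, fresh names $s,t$, and a fresh name for each control location. Every guard, and $\nu$, requires the location names to be pairwise distinct. Initially $c_1=c_2=z=s$, and $pc$ holds the first location. To *advance* a variable $x$ is to check $x\ne t\wedge\mathit{next}(x,y)$ and set $x:=y$.

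The system first advances $z$ until $z=t$, and checks $\mathit{first}(s)\wedge\mathit{last}(t)$. It then simulates the machine:

- An increment advances $c_i$.
- A zero test compares $c_i$ with $s$.
- A decrement sets $z:=s$, advances $z$ any number of times, checks $z\ne t\wedge\mathit{next}(z,c_i)$, and sets $c_i:=z$.

The formula $\nu$ says that $pc$ is the halting location. Passing to prenex and disjunctive normal form turns each step into finitely many SAS transitions.

If a run completes the first phase, the claim applies. Reading $a_{j+1}$ as the number $j$, every completed instruction is then simulated correctly. So unsafety implies that the machine halts.

Conversely, suppose that it halts. Choose $n$ larger than all counter values and than the number of locations. Take a word of length $n$ in $W_{\max}$, and a model with a counting path realising it. Let $s,t$ be the ends of the path and $N$ its set of edges. Interpret the $Z_\delta$ according to an accepting run, and the location names by distinct elements. In this model the system reaches $\nu$. ∎

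For Theorem 8, we need one more consequence of amalgamation.

**Lemma 10.** *Fix an explicit ontology $\mathcal O$. From $b$, a system and $\nu$, one can compute a number $\ell$ with the following property. If a run reaches $\nu$ in a model of $T(\mathcal O)$ in which every $\mathrm{cl}(d)$ has at most $b$ elements, then a run of length at most $\ell$ reaches $\nu$ in some model of $\mathcal O$.*

*Proof.* Use the conventions of the proof of Theorem 6(i). Let $\ell$ be the number of isomorphism types of structures with at most $bn$ elements and a distinguished $n$-tuple. Take a shortest run to $\nu$ over all models with the stated bound. If two of its states had the same view, we could amalgamate two copies of the model, identifying the closure of the earlier state in one copy with that of the later state in the other. The amalgam has the same bound on closures and contains a shorter run to $\nu$. Hence all views along the run are distinct. ∎

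**Proof of Theorem 8.**

*Tiles.* Take a deterministic machine with a one-sided tape that halts on $1^n$ iff $n\in\Lambda$. We may assume that it first overwrites the blank after its input, never writes a blank, and never halts on a blank. For $n\in\Lambda$, let $Q_n$ be its space-time diagram, restricted to the visited tape positions. It has more than $n$ rows and more than $n$ columns.

The standard encoding of computations [8] gives a finite set of tiles, with horizontal and vertical compatibility relations and subsets $\mathsf{Left},\mathsf{Right},\mathsf{Bottom},\mathsf{Top}$, whose *correct rectangles* are exactly the $Q_n$. A rectangle is correct if neighbouring tiles are compatible and the four subsets mark exactly its four sides. The width is determined by requiring a top row without blanks. A further subset $\mathsf{Shaded}$ marks the $n$ columns of the input. We may assume that:

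- vertically compatible tiles agree on $\mathsf{Left}$, $\mathsf{Right}$ and $\mathsf{Shaded}$;
- horizontally compatible tiles agree on $\mathsf{Bottom}$ and $\mathsf{Top}$;
- no tile marks two opposite sides, or has a compatible neighbour beyond a side that it marks.

*An explicit ontology $\mathcal O'$.* Tiles are pairwise disjoint concept names. The five subsets are concept names defined as unions of tiles, and $\mathsf{Cell}$ is the union of all tiles. A *corner* is a cell in $\mathsf{Left}\sqcap\mathsf{Bottom}$. Roles $h$ (right) and $v$ (up) connect only cells with compatible tiles. A *component* is a maximal set of cells connected by these roles and their inverses. Each cell has exactly one *mode* $M_1$, $M_2$ or $M_3$, and modes are preserved along $h$ and $v$. The following axioms are relativised to the cells of the respective mode.

*Mode 1.* Each cell satisfies ${\le}1\,R.\top$ for $R\in\{h,h^-,v,v^-\}$.

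*Mode 2.* Each cell belongs to one of $K_1,K_2,K_3$. With $\mathit{Sq}$ abbreviating $\bigsqcup_c(\exists h.\exists v.K_c\sqcap\exists v.\exists h.K_c)$, we require
$$\begin{array}{lll}
\mathsf{Left}\sqcap\mathsf{Bottom}\sqsubseteq F,\quad & F\sqcap\mathit{Sq}\sqsubseteq\forall h.F,\quad & F\sqcap\mathsf{Right}\sqsubseteq\forall v.G,\\
G\sqsubseteq\forall h^-.G, & G\sqcap\mathsf{Left}\sqsubseteq F, & G\sqcap\mathsf{Top}\sqsubseteq\bot.
\end{array}$$

*Mode 3.* Four concept names give each cell one bit for each direction. The two bits facing each other across an $h$- or $v$-edge agree. All bits of an unshaded cell are 0, and so is each bit pointing to a side that the cell marks. The sum of the bits of a cell is odd iff the cell is a corner.

*Hiding.* Call the modes, the $K_c$, $F$, $G$ and the bits *auxiliary*. Obtain $\mathcal O_\Lambda$ from $\mathcal O'$ by replacing each auxiliary name $H$ with $\exists r_H.\forall r_H.\bot$, for a fresh role name $r_H$. By renaming, we may assume that systems do not mention auxiliary names.

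A model of $\mathcal O_\Lambda$ clearly expands to a model of $\mathcal O'$. Conversely, take a model of $\mathcal O'$, with the $r_H$ interpreted arbitrarily. Add two non-cells $e_0,e_1$. Add $r_H$-edges to $e_1$ from all elements except $e_0$, and to $e_0$ from the elements of $H$. Then $\exists r_H.\forall r_H.\bot$ defines $H$, and we have a model of $\mathcal O_\Lambda$ with the old model as a substructure. Hence a system is safe over $\mathcal O_\Lambda$ iff it is safe over $\mathcal O'$. We work with $\mathcal O'$ from now on.

*Sweeps.* A cell $d$ *has a square* if some element is reachable from $d$ both by an $hv$-path and by a $vh$-path. A *sweep* is a finite walk that starts at a corner and repeats the following until it stops:

1. Follow $h$-edges to a $\mathsf{Right}$ cell, leaving only cells that have a square.
2. Follow one $v$-edge, and stop if the cell reached is in $\mathsf{Top}$.
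3. Follow $h$-edges backwards to a $\mathsf{Left}$ cell.

A component in mode 2 has no sweep, since a square implies $\mathit{Sq}$, and $F$ and $G$ would propagate along the sweep.

*Claim. A component in mode 1 with a sweep is isomorphic to some $Q_n$ with $n\in\Lambda$. A component in mode 1 without a sweep can be put into mode 2 by changing auxiliary names only.*

Suppose that there is a sweep, and let $d_{0,0},\dots,d_{w,0}$ be its first row. Here $w\ge1$. By functionality and the squares, the $v$-successors $d_{i,1}$ of these cells exist and form an $h$-path from a $\mathsf{Left}$ cell to a $\mathsf{Right}$ cell. Unless it stops, the sweep returns along this path and then traverses it again. By induction, we obtain an array $(d_{i,j})$ whose last row is in $\mathsf{Top}$. By the assumptions on tiles, exactly its sides carry the side marks. Its entries are distinct, because $i$ and $j$ are the lengths of the maximal $h^-$-path and $v^-$-path from $d_{i,j}$. Functionality and the side marks exclude further edges. So the component is a correct rectangle.

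Suppose that there is no sweep. For each cell $d$, join $v(h(d))$ and $h(v(d))$ if both exist and differ. Both partial maps are injective, so each vertex of the resulting graph has at most two neighbours. Colour it properly with $K_1,K_2,K_3$. Then $\mathit{Sq}$ holds exactly at the cells that have a square. Take the least $F$ and $G$ satisfying the first five inclusions. A derivation of $G$ at a $\mathsf{Top}$ cell would yield a sweep, since $h$-edges preserve $\mathsf{Top}$ in both directions. So the sixth inclusion holds too. This proves the claim.

*Part (i).* Given $n$, construct a system of polynomial size that acts as follows, with control locations as in the proof of Theorem 6(ii).

1. It performs a sweep from a fresh name $o$.
2. It stores an $h$-path of $n+1$ cells starting at $o$, of which exactly the first $n$ are shaded.
3. It repeatedly replaces the stored path by an $h$-path whose cells are $v$-successors of the corresponding stored cells.
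4. It reaches $\nu$ when the first stored cell is in $\mathsf{Top}$.

If $n\in\Lambda$, the system reaches $\nu$ in $Q_n$, taken in mode 1 and padded with isolated elements for the locations.

Conversely, suppose that it reaches $\nu$. The component of $o$ has a sweep, so it is not in mode 2. Suppose that it is in mode 3, and sum all bits over the positions of the array of stored rows. Inner bits come in equal pairs. Outward bits are 0, by the side marks and because the last column is unshaded. So the sum is even. But exactly one position holds a corner, since every other position has an $h$- or $v$-predecessor. So the sum is odd, a contradiction.

The component is therefore in mode 1, and is some $Q_{n'}$ with $n'\in\Lambda$. The shading of its bottom row gives $n'=n$.

*Part (ii).* Given a system and $\nu$, let $k$ bound the number of variables in one transition plus the number of individual names in the input. We show that, if $\nu$ is reachable, then it is reachable in a model whose mode 1 components are all of the form $Q_n$ with $n\le k$.

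This suffices. With the oracle, we can compute a bound $b\ge1$ on the sizes of the $Q_n$ with $n\le k$ and $n\in\Lambda$. In a model as described, all closures of single elements have size at most $b$. By Lemma 10, it then remains to test finitely many formulas $(\star)$.

Let a formula $(\star)$ hold in a model $\mathcal I$, with all its terms evaluated by $g$. By the claim, we may assume that every mode 1 component is some $Q_n$. Call such a component *large* if $n>k$. Let $\vartheta$ be the conjunction of the atoms of $(\star)$, each negated if it is false under $g$. Identify terms according to the positive equalities of $\vartheta$.

Let $Y_i$ be the set of classes of the individual names and of the variables of the $i$-th step. For a run without steps, use one set, containing the classes of all terms. Then $|Y_i|\le k$, the terms of each literal lie in one $Y_i$, and each class belongs to an interval of the sets $Y_i$.

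Replace each large component $Q$ by the set of classes $p$ with $g(p)\in Q$, and evaluate the corresponding terms by their classes. The new domain maps to $\mathcal I$ by $g$ on the new elements and by the identity elsewhere. Pull back all non-auxiliary predicates except $h$ and $v$ along this map. On the new elements, let $h$ and $v$ hold only where $\vartheta$ asserts them. Positive literals of $\vartheta$ hold by construction. Negative literals hold because the map is a homomorphism for the non-auxiliary symbols. The tile axioms are preserved as well. It remains to put the new elements into mode 3.

Fix a large $Q$, and let $A_i=g(Y_i)\cap Q$. The shaded part of $Q$ has more than $k$ rows and more than $k$ columns. Choose a shaded cell $d_i$ in a row that misses $A_i$. Let $\pi_0$ be a path of shaded cells from the corner to $d_0$, ignoring edge directions. Let $\pi_{i+1}$ lead from $d_i$ to $d_{i+1}$ along their two rows and a shaded column that misses $A_i$. Then $\pi_{i+1}$ avoids $A_i\cap A_{i+1}$.

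Let $E_i$ be the sum modulo 2 of the edge sets of $\pi_0,\dots,\pi_i$. A cell other than $d_i$ meets an odd number of edges of $E_i$ iff it is the corner. Give each $p\in Y_i$ with $g(p)\in Q$ the bits that indicate the edges of $E_i$ at $g(p)$. This does not depend on $i$, because $E_i$ and $E_{i+1}$ agree at the cells of $A_i\cap A_{i+1}$.

The parity condition holds since $d_i\notin A_i$. The required bits are 0 since $E_i$ only joins shaded cells of $Q$. Facing bits agree since the two ends of each asserted edge lie in a common $Y_i$. We have obtained a model of $\mathcal O'$ that satisfies $\vartheta$, and hence $(\star)$, and has no large mode 1 component. ∎
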